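# A Maximum Principle Proof of Posterior Variance Optimality in Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bayesian Learning (SBL) needs the posterior variance of every signal component. Belief Propagation (BP), Approximate Message Passing (AMP) and Generalized AMP (GAMP) predict these variances without inverting a matrix. According to a theorem of Thomas and Slock, the predictions become Bayes optimal, component by component, for large i.i.d. measurement matrices. We give a short self-contained proof. After one moment estimate, it uses only that $z/(\alpha+z)$ increases with $z$. A trace identity then locates the exact variances, and a look at the largest and the smallest message locates the predicted ones. No limit theorem for random matrices, stability analysis or independence of messages is needed. The convergence is almost sure, is uniform over the components, and holds for every initialization.**

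## I. Introduction

Consider the estimation of $\boldsymbol x$ from $\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol v$, where $\mathbf A$ is a known $N\times M$ matrix and $\boldsymbol v$ is noise. SBL [1] gives each entry of $\boldsymbol x$ a Gaussian prior with its own precision. For given precisions, the posterior covariance is that of Linear Minimum Mean Squared Error (LMMSE) estimation, and message passing offers a cheap approximation of its diagonal. Theorem 1 of Thomas and Slock [2] states that this approximation is exact in the large system limit (LSL) when $\mathbf A$ is i.i.d.

The argument in [2] has two halves. For the exact variances it invokes the deterministic equivalent theorem of [3], a general result on Stieltjes transforms. For BP it drops small terms and applies a trace lemma as if the messages were independent of $\mathbf A$. Completing that half requires control of this dependence over an unbounded number of iterations.

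The limit of the exact variances goes back to Tse and Hanly [4]; see [5] for entries with two moments. The closest earlier comparison with BP is [6, Theorem 2]. It treats $\pm1$ entries and equal priors, averages over the components, and sketches a proof by counting paths. In [7], the BP variances for equal priors are evaluated by averaging the recursion over the matrix. The recent work [8] follows the BP variances for a fixed number of iterations, with equal priors, no noise and sub-Gaussian entries.

Several of our ingredients are classical. The leave-one-out and trace identities are those of [9], [4] and of Yaskov's short proof of the Marchenko–Pastur law [10]. The martingale decomposition of a quadratic form is as in [11]. Comparing a monotone, scalable iteration with a constant vector is an idea from power control [12], and related monotonicity is used for Gaussian BP in [13].

### A. Contributions of this paper

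- We treat BP, GAMP and AMP together by a deterministic maximum principle. It needs only row and column sums of $A_{i,m}^2$ with *nonrandom* weights. The dependence of the messages on $\mathbf A$ therefore plays no role, and there is no path counting or state evolution.
- We obtain the exact variances by comparing two scalar identities term by term. Even the short argument of [10] uses concentration of the resolvent trace about its mean, followed by identification of subsequential limits. Neither step occurs here.
- Section III contains the entire proof, including the quadratic form estimate. The only result it quotes is Rosenthal's inequality for martingales. Section IV, which the proof does not use, adds Vector AMP (VAMP) and entries with only two moments.

## II. SBL Data Model

As in the theorem of [2], the hyperparameters are known.¹ The signal and the noise are independent, with

$$\boldsymbol x\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma^{-1}),\qquad \boldsymbol\Gamma=\mathrm{Diag}(\alpha_m),\qquad \boldsymbol v\sim\mathcal N(\mathbf 0,\gamma^{-1}\mathbf I).$$

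The noise precision $\gamma>0$ is fixed. The $\alpha_m>0$ are arbitrary deterministic numbers and may depend on $N$. The Bayes optimal MSE of $x_n$ is the diagonal entry $\Sigma_{n,n}$ of

$$\boldsymbol\Sigma=(\boldsymbol\Gamma+\gamma\mathbf A^T\mathbf A)^{-1}=\boldsymbol\Gamma^{-1}-\boldsymbol\Gamma^{-1}\mathbf A^T\mathbf Q\mathbf A\boldsymbol\Gamma^{-1},\qquad \mathbf Q=\Big(\gamma^{-1}\mathbf I+\sum_m\alpha_m^{-1}\boldsymbol a_m\boldsymbol a_m^T\Big)^{-1}.\tag{1}$$

In the LSL, $N\to\infty$ with $M/N$ bounded. The entries of $\sqrt N\mathbf A$ are i.i.d. with mean $0$, variance $1$ and bounded eighth moment. These are the conditions on the entries in [3, Theorem 1], on which [2] rests. That result also requires the prior variances $1/\alpha_m$ to be bounded, which we do not assume.

¹Notations: $\boldsymbol a_m$ is column $m$ of $\mathbf A$, and $\|\cdot\|$ is the Euclidean or spectral norm. Indices $m,n$ label variables and $i,k$ label measurements. We abbreviate "almost surely" to a.s.

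## III. Bayes Optimality of the Predicted Variances

### A. Variance Recursions

Let $\alpha_n+s^t_{n,k}$ be the precision that variable $n$ sends to measurement $k$ at iteration $t$. The BP equations [2, eq. (4)] read

$$s^{t+1}_{n,k}=\sum_{i\ne k}\frac{A_{i,n}^2}{D^t_{i,n}},\qquad D^t_{i,n}=\frac1\gamma+\sum_{m\ne n}\frac{A_{i,m}^2}{\alpha_m+s^t_{m,i}}.\tag{2}$$

We also allow $k=0$, which omits no term, so that the predicted variance is $\sigma_n^2(t)=(\alpha_n+s^t_{n,0})^{-1}$. The initial values $s^0_{n,k}\ge0$ are arbitrary. Any positive initial variances produce such values after one iteration.

The GAMP variance recursion ([14], [2, eq. (19)]) is (2) with no term omitted from either sum. AMP further replaces every $A_{i,m}^2$ by $1/N$.

Put $w_m(z)=z/(\alpha_m+z)$, an increasing function of $z\ge0$, and define $e$ by

$$\frac e\gamma+\frac1N\sum_m w_m(e)=1.\tag{3}$$

The left side is continuous and strictly increasing, vanishes at $0$ and exceeds $1$ at $\gamma$. So there is exactly one solution $e\in(0,\gamma)$, and it is not random. This is the equation of [4] and of [2, eq. (16)].

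### B. A Moment Estimate

We quote the martingale form of Rosenthal's inequality [15]. If $d_1,\dots,d_L$ are martingale differences with finite sixth moments, and $\mathrm E_{j-1}$ denotes expectation given the past, then

$$\mathrm E\Big(\sum_j d_j\Big)^6\le C\,\mathrm E\Big(\sum_j\mathrm E_{j-1}d_j^2\Big)^3+C\sum_j\mathrm E\,d_j^6,\tag{4}$$

where $C$ is an absolute constant.

**Lemma 1.** *Let $\boldsymbol a$ be a column or a transposed row of $\mathbf A$. Let $\mathbf B$ be symmetric and independent of $\boldsymbol a$, with $\|\mathbf B\|\le1$. For each $\delta>0$, uniformly in $\mathbf B$,*

$$\mathrm P\big(|\boldsymbol a^T\mathbf B\boldsymbol a-\tfrac1N\mathrm{tr}\,\mathbf B|>\delta\big)=O(N^{-3}).$$

*Proof:* Condition on $\mathbf B$ and let $\boldsymbol\xi=\sqrt N\boldsymbol a$, of length $L=O(N)$. Put

$$\eta_j=\min(\xi_j^2,N),\qquad Z_j=\sum_{l<j}B_{j,l}\xi_l,\qquad d_j=B_{j,j}(\eta_j-\mathrm E\eta_j)+2\xi_jZ_j .$$

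The $d_j$ are martingale differences. Since $\sum_lB_{j,l}^2\le1$, (4) gives $\mathrm EZ_j^6=O(1)$. Hence $\mathrm E_{j-1}d_j^2\le2\mathrm E\xi_j^4+8Z_j^2$ has a bounded third moment. Also $\mathrm Ed_j^6=O(N^2)$, because $\eta_j^6\le N^2\xi_j^8$. So (4) and Minkowski's inequality give $\mathrm E(\sum_jd_j)^6=O(N^3)$.

Outside an event of probability at most $L\,\mathrm E\xi_1^8/N^4=O(N^{-3})$, we have $\eta_j=\xi_j^2$ for all $j$. Then $\sum_jd_j$ differs from $\boldsymbol\xi^T\mathbf B\boldsymbol\xi-\mathrm{tr}\,\mathbf B$ by at most $L(1-\mathrm E\eta_1)\le L\,\mathrm E\xi_1^4/N=O(1)$. Markov's inequality finishes the proof. ∎

### C. The Main Theorem

**Theorem 1.** *In the LSL, a.s., for BP, GAMP and AMP with any initialization,*

$$\lim_{N\to\infty}\ \limsup_{t\to\infty}\ \max_n\Big|\frac1{\sigma_n^2(t)}-\frac1{\Sigma_{n,n}}\Big|=0,\tag{5}$$

*and both precisions equal $\alpha_n+e+o(1)$ in the same sense. Consequently $\sigma_n^2-\Sigma_{n,n}\to0$, uniformly over any set of components on which $\alpha_n+e$ stays bounded away from zero.*

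By (3), $1/e\le1/\gamma+\frac1N\sum_m1/\alpha_m$. The last statement therefore covers *all* components whenever the average prior variance is bounded, and in particular in the setting of [2]. Averaging over $n$ then gives optimality of the normalized sum MSE as well.

*Proof:* **Step 1: Identities.** Let $\mathbf Q_n$ be $\mathbf Q$ with the term $m=n$ left out of (1). It is independent of $\boldsymbol a_n$, and $\mathbf 0\preceq\mathbf Q_n\preceq\gamma\mathbf I$. Put $r_n=\boldsymbol a_n^T\mathbf Q_n\boldsymbol a_n$ and $q=\frac1N\mathrm{tr}\,\mathbf Q$. The rank one update $\mathbf Q=\mathbf Q_n-\mathbf Q_n\boldsymbol a_n\boldsymbol a_n^T\mathbf Q_n/(\alpha_n+r_n)$ gives

$$0\le\mathrm{tr}\,\mathbf Q_n-\mathrm{tr}\,\mathbf Q\le\gamma,\qquad \boldsymbol a_n^T\mathbf Q\boldsymbol a_n=\alpha_nw_n(r_n).\tag{6}$$

Inserting the second relation in (1) and in $\mathrm{tr}(\mathbf Q\mathbf Q^{-1})=N$, we get

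$$1/\Sigma_{n,n}=\alpha_n+r_n,\tag{7}$$

$$\frac q\gamma+\frac1N\sum_mw_m(r_m)=1.\tag{8}$$

**Step 2: Concentration.** Fix $\epsilon\in(0,1)$. Apply Lemma 1 with $\delta=\epsilon/2$ to each column with $\mathbf B=\mathbf Q_n/\gamma$ and $\mathbf B=\mathbf I$, and to each row with $\mathbf B=\mathrm{Diag}(w_m(e))$. These $O(N)$ estimates fail with total probability $O(N^{-2})$. The eighth moment also gives $\mathrm P(\max_{i,m}A_{i,m}^2>\epsilon/2)=O(N^{-2})$. By the Borel–Cantelli lemma, (6) and (3), a.s. for all large $N$ and all $i,k,n$,

$$|r_n-q|\le\gamma\epsilon,\tag{9a}$$

$$\Big|\sum_{i\ne k}A_{i,n}^2-1\Big|\le\epsilon,\tag{9b}$$

$$\Big|\frac e\gamma+\sum_{m\ne n}A_{i,m}^2w_m(e)-1\Big|\le\epsilon.\tag{9c}$$

Bounds (9b) and (9c) also hold with no term omitted, and they are then trivial if $A_{i,m}^2$ is replaced by $1/N$. So the rest of the proof, which is deterministic, applies to all three algorithms.

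**Step 3: Exact variances.** If $q>e+\gamma\epsilon$, then every $r_m>e$ by (9a). Each term on the left of (8) then exceeds the corresponding term of (3), although both sums equal $1$. The case $q<e-\gamma\epsilon$ is excluded in the same way. Thus $|q-e|\le\gamma\epsilon$, and

$$|r_n-e|\le2\gamma\epsilon\quad\text{for all }n.$$

**Step 4: Predicted variances.** Let

$$\overline s=\limsup_t\max_{n,k}s^t_{n,k},\qquad \underline s=\liminf_t\min_{n,k}s^t_{n,k}.$$

Both are finite and positive, by (9b) and the bounds $1/\gamma\le D^t_{i,n}\le1/\gamma+\sum_mA_{i,m}^2/\alpha_m$.

Suppose that $z\ge e$ and that all $s^t_{m,i}\le z$. Then $z/(\alpha_m+s^t_{m,i})\ge w_m(z)\ge w_m(e)$, so (9c) gives $zD^t_{i,n}\ge1-\epsilon+(z-e)/\gamma>0$. By (9b),

$$s^{t+1}_{n,k}\le\frac{(1+\epsilon)z}{1-\epsilon+(z-e)/\gamma}.\tag{10}$$

If $\overline s>e$, this applies to every $z>\overline s$ for all large $t$. Letting $t\to\infty$ and then $z\downarrow\overline s$ yields

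$$\overline s\le\frac{(1+\epsilon)\overline s}{1-\epsilon+(\overline s-e)/\gamma},\qquad\text{that is,}\qquad\overline s\le e+2\gamma\epsilon .$$

Likewise, if $0<z\le e$ and all $s^t_{m,i}\ge z$, then $0<zD^t_{i,n}\le1+\epsilon+(z-e)/\gamma$, and

$$s^{t+1}_{n,k}\ge\frac{(1-\epsilon)z}{1+\epsilon+(z-e)/\gamma}.\tag{11}$$

If $\underline s<e$, letting $t\to\infty$ and then $z\uparrow\underline s$ gives $\underline s\ge e-2\gamma\epsilon$.

By (7) and Steps 3 and 4, $1/\Sigma_{n,n}$ and every limit point of $1/\sigma_n^2(t)$ lie within $2\gamma\epsilon$ of $\alpha_n+e$. Letting $\epsilon\to0$ along a sequence proves the claims on the precisions. Taking reciprocals gives the claim on the variances. ∎

## IV. Extensions

The proof above also covers complex entries: use $|\cdot|^2$, conjugate transposes, and $2\,\mathrm{Re}(\bar\xi_jZ_j)$ in Lemma 1. We now consider two further extensions.

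### A. Other AMP Variants

For our prior, a fixed point of the VAMP variance recursion [16] is a pair $s,\beta>0$ with

$$\frac1{\beta+s}=\frac1M\sum_m\frac1{\alpha_m+s}=\frac1M\mathrm{tr}(\beta\mathbf I+\gamma\mathbf A^T\mathbf A)^{-1}.\tag{12}$$

The variance predicted for $x_n$, before averaging over the components, is $(\alpha_n+s)^{-1}$.

**Proposition 1.** *The conclusions of Theorem 1 hold at every fixed point of VAMP.*

*Proof:* Write $\mathbf Q_n(\beta)$, $r_n(\beta)$ and $q(\beta)$ for the quantities of Step 1 with $\boldsymbol\Gamma=\beta\mathbf I$. We first show that (9a) holds for all $\beta$ at once.

The matrix $\mathbf Q_n(\beta)$ is nondecreasing in $\beta$ and extends continuously to $[0,\infty]$. Given the columns other than $\boldsymbol a_n$, choose $O(1/\epsilon)$ points of $[0,\infty]$, including both ends, so that $\frac1N\mathrm{tr}\,\mathbf Q_n(\beta)$ changes by at most $\gamma\epsilon/3$ between neighbors. Apply Lemma 1 with $\delta=\epsilon/3$ at these points, and use monotonicity in between. As in Step 2, a.s. for all large $N$, we obtain $|r_n(\beta)-q(\beta)|\le\gamma\epsilon$ for all $n$ and $\beta$.

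By (7) and (12), $1/(\beta+s)$ is the average of the numbers $1/(\beta+r_n(\beta))$. So $s$ lies between the smallest and the largest $r_n(\beta)$, and $|s-q(\beta)|\le\gamma\epsilon$. The same equations give

$$\sum_n\frac{r_n(\beta)}{\beta+r_n(\beta)}=\frac{Ms}{\beta+s}=\sum_mw_m(s).$$

Thus (8) becomes $q(\beta)/\gamma+\frac1N\sum_mw_m(s)=1$. Step 3, with $s$ in place of every $r_m$, gives $|s-e|\le2\gamma\epsilon$. ∎

*Remark.* The theorem does not extend to every algorithm that carries the AMP name. Take the scalar variance version of unitarily transformed AMP [17, Algorithm 1], with $\boldsymbol\Gamma=\alpha\mathbf I$ and with $\alpha$ and $M/N$ fixed. It predicts the precision $\beta=\alpha+s$. By (6), its fixed point equation is

$$s=\frac1M\mathrm{tr}\big(\mathbf A^T\mathbf Q(\beta)\mathbf A\big)=\frac1M\sum_n\frac{\beta\,r_n(\beta)}{\beta+r_n(\beta)}.$$

Then (8) reads $q(\beta)/\gamma+\frac MN\frac s{\alpha+s}=1$. If $s\to e$, comparison with (3) gives $q(\beta)\to e$, so $r_n(\beta)\to e$ uniformly. This would force $e=e(\alpha+e)/(\alpha+2e)$, which is false. Variance predictions for this family are studied in [18].

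### B. Entries with Two Moments

For a fixed component, the moment condition inherited from [3] can be dropped.

**Proposition 2.** *Let the matrices $\sqrt N\mathbf A$ be upper left corners of one infinite i.i.d. array with mean $0$ and variance $1$. Let $M/N$ have a finite positive limit, and let all $\alpha_m\ge\alpha_0>0$. Then for BP, GAMP and AMP and each fixed $n$, a.s. $\limsup_t|\sigma_n^2(t)-\Sigma_{n,n}|\to0$.*

*Proof:* Fix a small $\delta>0$. The constants in $O(\cdot)$ below do not depend on $\delta$. Truncating, centering and rescaling each entry gives $\mathbf A=\mathbf A'+\mathbf A''$, where $\sqrt N\mathbf A'$ has bounded i.i.d. entries of mean $0$ and variance $1$, and $N\,\mathrm E(A''_{i,m})^2<\delta^2$.

Call a line (a row or a column) *regular* if the average of $N(A''_{i,m})^2$ along it is at most $\delta^2$. The given column is eventually regular, by the strong law of large numbers. Each line is irregular with probability $o(1)$, and parallel lines are independent. By Hoeffding's inequality and Borel–Cantelli, a.s. only $o(N)$ lines are irregular.

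On a regular line $\boldsymbol a=\boldsymbol a'+\boldsymbol a''$ we have $\|\boldsymbol a''\|=O(\delta)$. Lemma 1 applies to $\boldsymbol a'$, with the matrices of Step 2 and with $\mathbf I$. In particular $\|\boldsymbol a'\|=O(1)$, so $|\boldsymbol a^T\mathbf B\boldsymbol a-\boldsymbol a'^T\mathbf B\boldsymbol a'|=O(\delta)$ whenever $\|\mathbf B\|\le1$. Moreover, the squares of any $o(N)$ entries of $\boldsymbol a$ sum to at most $o(1)+2\|\boldsymbol a''\|^2=O(\delta^2)$. Hence (9a)–(9c) eventually hold on all regular lines, with $\epsilon$ a constant multiple of $\delta$ and the sums restricted to regular indices.

In Step 3, the irregular columns contribute $o(1)$ to (3) and (8). This cannot offset a gap of more than $\epsilon$ between $q/\gamma$ and $e/\gamma$. So $|r_n-e|\le2\gamma\epsilon$ for regular $n$.

In Step 4, take the maximum and minimum over regular $n$ only. Irregular rows add at most $\gamma\,O(\delta^2)$ to $s^{t+1}_{n,k}$. For a regular row, irregular columns add at most $O(\delta^2)/\alpha_0$ to $D^t_{i,n}$. The right side of (10) is at least $e$, which is bounded away from zero, and $z\le\gamma$ in (11). Both errors are therefore absorbed by multiplying $\epsilon$ by a constant. Step 4 then applies unchanged, and we let $\delta\to0$ along a sequence. ∎

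## V. Conclusion

The per component Bayes optimality of the BP, GAMP and AMP variances follows from one moment estimate and two monotone comparisons with equation (3). The trace identity places every exact precision near $\alpha_n+e$, and the maximum principle does the same for every predicted precision. The first comparison also settles the fixed points of VAMP.
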